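# HOW NONCONVEX MUST A PRIOR BE? AN ENTROPY FORMULA FOR POSTERIOR CONTRACTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* A prior is $\gamma$-weakly convex if its negative log density becomes convex after adding $\gamma|\theta|^2/2$. We determine, up to logarithmic factors, the best posterior contraction rate attainable by such priors, for every $\gamma$ of the order of the sample size or larger. The answer is an entropy formula that depends only on the geometry of the parameter set. It holds in all regular models, for a class of sets that includes all symmetric convex sets, sparse vectors and low-rank matrices. In the normal means model, it gives the best rate compatible with a posterior mode that is unique for every data set. A companion formula treats log-concave priors on symmetric convex sets. For a Gaussian conditional random field with $p$ outcomes, $s$ edges and $P$ parameters, the best squared rate is $(p+s)/n+\sqrt{sP}/\gamma$.

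*Key words and phrases:* Bayesian regularization, Gaussian conditional random field, metric entropy, posterior contraction, weak convexity.

## 1. Introduction

A regularizing prior has two jobs. Its logarithm should be a penalty with well-behaved local optima, and its posterior should concentrate near the truth. Guarantees of the first kind usually limit the nonconvexity of the penalty (Loh and Wainwright (2017)). Guarantees of the second kind often use very nonconvex priors, such as a spike and slab with widely separated scales (Ročková (2018)).

Gan, Narisetty and Liang (2022) meet this tension in Gaussian conditional random fields (GCRFs). To control the stationary points of the posterior, they keep the spike and slab scales comparable, and they note that this departs from the usual Bayesian prescription. Their maximum a posteriori (MAP) estimator attains the sparse rate. This raises a general question: how much nonconvexity does the whole posterior need?

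For unrestricted priors, the best rate is governed by metric entropy (Le Cam (1973); Birgé (1983)) and is attained by uniform priors on nets (Ghosal, Ghosh and van der Vaart (2000)). Several convex priors fall short of it. These include the Bayesian Lasso (Castillo, Schmidt-Hieber and van der Vaart (2015); Bhattacharya et al. (2016)) and, in some problems, Gaussian processes (Castillo (2008); Agapiou and Wang (2024)). Rates for product priors with exponential-type tails are given by Agapiou, Dashti and Helin (2021) and Agapiou, Castillo and Egels (2026). These works treat particular families of priors on particular parameter sets.

We optimize over all $\gamma$-weakly convex priors and allow general parameter sets. To a set $T$ and an accuracy $r$ we attach a number $\Gamma(T,r)$, built from the entropy that remains after a subspace is projected out. Up to logarithmic factors, a $\gamma$-weakly convex prior can contract at radius $r$ exactly when the classical entropy condition holds and $\gamma\ge\Gamma(T,r)$.

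Necessity follows from the Brunn–Minkowski inequality and a comparison theorem for log-concave vectors. Sufficiency is harder. We construct a prior with nearly the least possible nonconvexity that gives every point of $T$ about as much mass as a uniform prior on a net does. Both bounds hold for arbitrary compact sets, and they match under a homogeneity condition. The prior depends on $T$ and $n$, and we make no claim about the cost of computing it.

Section 2 sets up the problem, Section 3 states the theorems, and Section 4 evaluates the formula. Proofs are in the Supplementary Material at the end.

## 2. Bayesian Regularization with Weakly Convex Priors

### 2.1. Model formulation

We observe $n$ independent draws from a density $p_\theta$, where $\theta$ lies in a compact set $T\subset\mathbb R^P$. Write $|\cdot|$ for the Euclidean norm, $B(\theta,r)$ for a closed ball, and $B(r)=B(0,r)$. Let $h$ be the Hellinger distance and KL the Kullback–Leibler divergence.

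**Assumption 1.** There are $b\ge1$ and a closed convex set $\Omega\supset T+B(1/b)$ such that, for all $\theta,\theta'\in\Omega$,
$$b^{-1}\min(1,|\theta-\theta'|^2)\le h^2(p_\theta,p_{\theta'})\le \mathrm{KL}(p_\theta,p_{\theta'})\le b|\theta-\theta'|^2 .$$

The log-likelihood need not be concave. The normal means model $p_\theta=N(\theta,I)$ satisfies the assumption with $\Omega=\mathbb R^P$.

Priors are taken to live on $\Omega$. For radii below $1/b$ this loses nothing, because restricting a prior to $\Omega$ increases the posterior mass of balls centered in $T$. The posterior *contracts at radius $r$ on $T$* if
$$\mathbb E_\theta\,\Pi(B(\theta,r)\mid\text{Data})\ge1/2\qquad\text{for all }\theta\in T.$$

### 2.2. Weakly convex priors

A measure $\mu$ is log-concave if $\mu((1-\tau)A+\tau A')\ge\mu(A)^{1-\tau}\mu(A')^\tau$ for all compact $A,A'$ and $\tau\in[0,1]$. Convolutions, marginals and restrictions to convex sets preserve this property (Prékopa (1973)).

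A prior $\Pi$ is *$\gamma$-weakly convex* if $e^{-\gamma|\theta|^2/2}\Pi(d\theta)$ is log-concave. No symmetry or independence is required. Our target is
$$r_\gamma(T)=\inf\{r\ge n^{-1/2}:\text{ some $\gamma$-weakly convex prior gives contraction at radius $r$ on }T\}.$$

For example, the spike and slab Lasso prior with scales $v_0<v_1$ is $\gamma$-weakly convex with $\gamma=(1/v_0-1/v_1)^2/4$. This follows from the variance formula in Proposition 1 of Gan, Narisetty and Liang (2022).

### 2.3. MAP estimator: uniqueness and weak convexity

Weak convexity is forced on any prior whose mode is always unique.

**Proposition 1.** *In the normal means model, let the prior have a bounded upper semicontinuous density. If the MAP estimator is unique for every data set, then the prior is $n$-weakly convex. If the prior is $(n/2)$-weakly convex, then the MAP estimator is unique for every data set.*

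## 3. Theoretical Results

**Notation.** Let $L=\lceil\log_2\{4nP(1+\operatorname{diam}T)\}\rceil$. We write $x\lesssim y$ if $x\le L^Cy$, and $x\approx y$ if also $y\lesssim x$. Constants $c,C$ depend only on $b$ and on the number $a$ below.

For a bounded set $S$ and an integer $d\ge0$, define
$$H_d(S,\rho)=\min_{\dim V\le d}\ \log\{\text{least number of translates of }V+B(\rho)\text{ that cover }S\},$$
where $V$ ranges over linear subspaces. Thus $H_0$ is the metric entropy, and $H_d(S,\rho)=0$ when $S$ is within $\rho$ of a $d$-dimensional affine space. For $S\ni0$, put
$$\Gamma(S,r)=\sup_{d\ge1,\ r\le\rho\le R}\ \frac{\rho}{rR^2}\sqrt{d\,H_d(S\cap B(R),\rho)},\tag{3.1}$$
$$\varepsilon_\gamma(S)=\inf\{r\ge n^{-1/2}:\ H_0(S,r)\le nr^2,\ \ \Gamma(S,r)\le\gamma\}.\tag{3.2}$$
Directly from the definition, for $\lambda\ge1$,
$$\Gamma(S,\lambda r)\le\Gamma(S,r)/\lambda,\qquad \Gamma(S,r)\le r^{-2}\max_d\sqrt{d\,H_d(S,r)}.\tag{3.3}$$

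Call $T$ *homogeneous about $\theta^*$* if $S=T-\theta^*$ is star-shaped about $0$ and there is an integer $a$ with the following property. For every $R>0$, each element of $(T-T)\cap B(R)$ is a sum of $a$ elements of $S\cap B(aR)$. Symmetric convex sets have $a=2$. The $s$-sparse vectors in a ball, and the matrices of rank at most $k$ in a ball, have $a=4$.

### 3.1. Preliminary results

We use three published facts. Here $G$ is a standard Gaussian vector.

**(F1)** If $X\in\mathbb R^P$ is log-concave with covariance $\Sigma$, then every seminorm satisfies $\mathbb E\|X-\mathbb EX\|\le\kappa\,\mathbb E\|\Sigma^{1/2}G\|$, where $\kappa=C\log^{3/2}(2P)$. This follows from Theorem 1 and display (3) of Eldan and Lehec (2014), with the thin-shell bound of Klartag (2023).

**(F2)** For compact convex $K\subset\mathbb R^m$ with Gaussian width $w(K)=\mathbb E\max_{x\in K}\langle G,x\rangle$,
$$\int e^{-\operatorname{dist}(x,K)^2/(2\sigma^2)}dx\le(2\pi\sigma^2)^{m/2}e^{w(K)/\sigma}$$
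(McMullen (1991); Vitale (1996)).

**(F3)** If $h_1=h(p_0,p_1)$, there is a test of $p_0$ against $\{p:h(p,p_1)<h_1/2\}$ with both errors at most $e^{-nh_1^2/8}$ (Ghosal and van der Vaart (2017, Appendix D)).

The first lemma is a version of the usual prior mass argument for lower bounds; compare Castillo (2008).

**Lemma 1.** *Under Assumption 1, suppose the posterior contracts at radius $r$ on $T$. If $\theta\in T$ and $B(\theta,r)\subset A\subset B(\theta,D)$, then $\Pi(B(\theta,r))\ge e^{-8bnD^2-12}\,\Pi(A)>0$.*

The second converts bounds on $H_d$ into a log-concave measure.

**Lemma 2.** *Let $0\in S\subset B(2^Lr)$ and $k\ge1$. Suppose that $\sqrt{dH_d(S,\rho)}\le kr/\rho$ for all $d\ge1$ and $\rho\ge r$. Then some probability measure $\nu$ with a log-concave density satisfies*
$$\nu(B(v,3Lr))\ge e^{-CL^3k}\qquad\text{for all }v\in\operatorname{conv}S .$$

### 3.2. The nonconvexity required for contraction

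**Theorem 1 (Necessity).** *Under Assumption 1, suppose a $\gamma$-weakly convex prior gives contraction at radius $r\ge n^{-1/2}$ on $T$. Then, for all $\theta^*\in T$, $d\ge1$ and $r\le\rho\le R$,*
$$\sqrt{d\,H_d(T\cap B(\theta^*,R),8\rho)}\le C\kappa\,\frac r\rho\,(\gamma R^2+nR^2).\tag{3.4}$$
*In particular, $\Gamma(T-\theta^*,8r)\le C\kappa(\gamma+n)$. If $T$ is star-shaped about $\theta^*$, the term $nR^2$ in (3.4) can be replaced by $nrR$.*

The theorem also holds, with the same proof, when the likelihood is raised to a power in $(0,1)$.

### 3.3. A matching prior and the optimal rate

The next result does not involve the likelihood.

**Theorem 2 (Sufficiency).** *Let $T$ be compact, $r\ge n^{-1/2}$ and $\gamma\ge CL^5\{\Gamma(T-T,r)+r^{-2}\}$. There is a compactly supported, $\gamma$-weakly convex probability measure $\Pi$ with a density such that, for some $\bar r\in[r,CL^4r]$,*

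1. *$\Pi(B(\theta,\bar r))\ge\frac14e^{-H_0(T,r)}$ for every $\theta\in T$;*
2. *$\Pi(\operatorname{dist}(\cdot,T)>t)\le8e^{-\gamma t^2/(864L)}$ for every $t\ge\bar r$.*

Together, the two theorems give the main result.

**Theorem 3 (Optimal rate).** *Let Assumption 1 hold and $\gamma\ge n/2$.*

1. *For every compact $T$, we have $r_\gamma(T)\wedge1\lesssim\varepsilon_\gamma(T-T)$.*
2. *If $T$ is homogeneous about $\theta^*$, then*
$$r_\gamma(T)\wedge1\ \approx\ \varepsilon_\gamma(T-\theta^*)\wedge1 .$$

By (3.3), $\varepsilon_{n/2}\le2\varepsilon_n$. Hence, by Proposition 1, the formula with $\gamma=n$ also gives the best rate in the normal means model among priors, as in that proposition, whose MAP estimator is always unique.

### 3.4. On log-concave priors

When $\gamma=0$, one factor in the formula changes. Let $\Gamma_0(S,r)$ be given by (3.1) with the denominator $rR^2$ replaced by $r^2R$.

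**Theorem 4.** *Let Assumption 1 hold, and let $S=T-\theta^*$ be a symmetric convex subset of $B(1)$. Then*
$$r_0(T)\ \approx\ 1\wedge\inf\{r\ge n^{-1/2}:\ H_0(S,r)\le nr^2,\ \ \Gamma_0(S,r)\le n\}.$$

We do not obtain matching bounds for $0<\gamma<n/2$ in general, or for all inhomogeneous sets.

## 4. Applications

Upper bounds on $\Gamma$ come from (3.3). Lower bounds come from the following observation.

**Proposition 2.** *Consider finitely many $D$-dimensional subspaces of a space $F$ of dimension $m\ge4$, whose projections average to $D/m$ times the projection on $F$. If $S$ contains the centered ball of radius $3r$ in each of them, then $\Gamma(S,r)\ge c\sqrt{Dm}/r^2$.*

### 4.1. Gaussian conditional random fields

Let $Y\mid X\sim N(-\Lambda^{-1}\Theta^TX,\Lambda^{-1})$, with $Y\in\mathbb R^p$, $X\sim N_q(0,\Sigma_{xx})$ and $q\ge1$. Assume that the eigenvalues of $\Sigma_{xx}$ lie between fixed positive constants. The parameter $(\Lambda,\Theta)$ has $P=pq+p(p+1)/2$ free coordinates, of which $P-p\ge P/2$ correspond to edges. For $1\le s\le P-p$, let $T_s$ consist of the parameters with at most $s$ edges, $\frac12I\preceq\Lambda\preceq2I$ and $\|\Theta\|_2\le1$.

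**Corollary 1.** *For $\gamma\ge n/2$,*
$$r_\gamma(T_s)^2\wedge1\ \approx\ \Big(\frac{p+s}n+\frac{\sqrt{sP}}\gamma\Big)\wedge1 .$$

*Proof.* Take $\Omega=\{\frac14I\preceq\Lambda\preceq4I,\ \|\Theta\|_2\le2\}$. On $\Omega$, the precision matrix of $(X,Y)$ has eigenvalues bounded above and below, and it is a bi-Lipschitz function of the parameter in the Frobenius norm. The Gaussian formulas for $h$ and KL then give Assumption 1.

For $r\ge n^{-1/2}$ we have $H_0(T_s-T_s,r)\lesssim p+s$. Projecting out the diagonal of $\Lambda$ gives $H_d\lesssim s$ for $d\ge p$, and $H_d=0$ for $d\ge P$. So $\Gamma(T_s-T_s,r)\lesssim(p+\sqrt{sP})/r^2$, and Theorem 3(1) gives the upper bound.

The part of $T_s$ within distance $1/4$ of $(I,0)$ is homogeneous. It contains a ball of dimension $p+s$ and radius $1/4$, so its entropy is at least $c(p+s)$ for $r\le1/12$. Proposition 2 applies to the coordinate subspaces spanned by $s$ edges. Theorem 3(2) gives the lower bound. ∎

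The tuning of Gan, Narisetty and Liang (2022) has $\gamma=O(n\log(p+q))$. At that level, every prior has squared contraction radius $\gtrsim1\wedge\sqrt{sP}/n$, even though the mode can attain $(p+s)/n$ up to logarithms. The posterior reaches the sparse rate once $\gamma/n$ is of order $\sqrt{sP}/(p+s)$, and not before.

### 4.2. Low-rank matrices and Besov bodies

Consider the normal means model and $\gamma\ge n/2$. The $m\times m$ matrices of rank at most $k$ in the unit Frobenius ball have $H_0\approx km$ at radii between $n^{-1/2}$ and $1/3$. Proposition 2 applies to the matrices supported on $k$ given rows. Therefore
$$r_\gamma^2\approx\big(km/n+\sqrt{km^3}/\gamma\big)\wedge1 .$$

For Besov bodies, the decisive $d$ in (3.1) is no longer the ambient dimension. Fix $0<\zeta<2$, $\delta=1/\zeta-1/2$, $\alpha>\delta$ and $\beta=\alpha-\delta$, and let constants depend on them. Split $\theta$ into blocks $\theta_j\in\mathbb R^{2^j}$, and let
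$$T=\{\theta:\|\theta_j\|_\zeta\le2^{-j\beta}\text{ for all }j\},$$
where $P\ge n^{1/\beta}$ is polynomial in $n$. This set is homogeneous.

**Corollary 2.** *For this set, $r_\gamma(T)\approx n^{-\alpha/(2\alpha+1)}+\gamma^{-2\beta/(4\beta+1)}$.*

*Proof.* Keeping the $s$ largest entries of block $j$ leaves an error of at most $2^{-j\beta}(s+1)^{-\delta}$. Project out the first blocks, and approximate each remaining block within $r/(2\sqrt L)$. This gives $H_0(T,r)\lesssim r^{-1/\alpha}$ and $H_d(T,r)\lesssim(d^{-\beta}/r)^{1/\delta}$, with $H_d=0$ once $d\ge L^Cr^{-1/\beta}$. Checking the endpoints $d=r^{-1/\alpha}$ and $d=r^{-1/\beta}$ gives
$$\Gamma(T,r)\lesssim r^{-2}\big(r^{-1/\alpha}+r^{-1/(2\beta)}\big).$$

Conversely, block $j$ contains a Euclidean ball of radius $2^{-j\alpha}$, so $H_0(T,r)\ge cr^{-1/\alpha}$ for small $r$. It also contains coordinate segments of half-length $2^{-j\beta}$. Proposition 2 with $D=1$ gives $\Gamma(T,r)\ge cr^{-2-1/(2\beta)}$. Now apply Theorem 3. ∎

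Thus a posterior whose mode is always unique can attain the minimax rate $n^{-\alpha/(2\alpha+1)}$, up to logarithms, if and only if $\alpha\ge2/\zeta-1$.

## Supplementary Material

### S1. Proofs of the propositions

*Proposition 1.* Let $\pi$ be the prior density and $f=-\log\pi+n|\cdot|^2/2$. The MAP estimator minimizes $f-\langle y,\cdot\rangle$, where $y$ is the sum of the observations. The second claim follows from strong convexity.

For the first claim, $f$ is lower semicontinuous and superlinear. Hence each $x$ in the domain of its convex envelope $f^{**}$ is a convex combination $\sum\omega_ix_i$, with $\omega_i>0$ and $f^{**}(x)=\sum\omega_if(x_i)$ (Hiriart-Urruty and Lemaréchal (1993, Section X.1.5)). If $y$ is a subgradient of $f^{**}$ at $x$, every $x_i$ minimizes $f-\langle y,\cdot\rangle$. Uniqueness forces $x_i=x$. So $f=f^{**}$ on the relative interior of that domain. Lower semicontinuity of $f$ and continuity of $f^{**}$ along segments extend the equality to the boundary. ∎

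*Proposition 2.* Let $d=\lfloor m/4\rfloor$ and $\dim V\le d$. One of the subspaces, $E$, has $\operatorname{tr}(\mathrm{Proj}_E\mathrm{Proj}_V)\le D/4$. On a subspace of $E$ of dimension at least $D/2$, projection onto $V^\perp$ therefore retains at least half of the squared norm. So the projection of $S\cap B(3r)$ contains a ball of that dimension and radius $2r$. Comparing volumes gives $H_d(S\cap B(3r),r)\ge(D/2)\log2$. ∎

### S2. Proofs of Lemma 1 and Theorem 1

*Lemma 1.* Contraction implies that $B=B(\theta,r)$ has positive prior mass. Let $W_A$ be the $\Pi$-average, over $\theta'\in A$, of the likelihood ratio of $\theta'$ to $\theta$. Then $\mathbb E_\theta W_A\le1$, and Jensen's inequality gives $\mathbb E_\theta(-\log W_A)\le bnD^2$. Since $(\log W_A)_+\le W_A$, we get $\mathbb E_\theta(-\log W_A)_+\le bnD^2+1$. Therefore
$$\mathbb P_\theta\big(W_A\ge e^{-8bnD^2-8}\big)\ge7/8.\tag{S.1}$$
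Also $W_B\le8$ with probability at least $7/8$, and the posterior mass of $B$ is at least $1/4$ with probability at least $1/3$. These three events intersect. The posterior mass of $B$ is at most $\Pi(B)W_B/\{\Pi(A)W_A\}$, and the claim follows. ∎

*Theorem 1.* The packing step is modeled on Talagrand's proof of the dual Sudakov inequality (Ledoux and Talagrand (1991, Section 3.3)), with convex interpolation in place of Gaussian shifts.

Take $\theta^*=0$, and let $\mu=e^{-\gamma|x|^2/2}\Pi$, which is log-concave. Put $k=C(\gamma R^2+nR^2)$, or $k=C(\gamma R^2+nrR)$ in the star-shaped case. We claim that, for $\theta\in T\cap B(R)$ and $\tau>0$,
$$\mu(B(\theta,r))\ge e^{-k}\mu(B(2r)),\qquad\mu(B(2r+2\tau R))\le e^{\tau k}\mu(B(2r)).\tag{S.2}$$

For the first bound, apply Lemma 1 with $A=B(2R)$. In the star-shaped case, take instead at most $3R/r$ points $\theta'$ along $[0,\theta]$, spaced at most $r$ apart, and apply the lemma at each with $A=B(\theta',2r)$. Passing from $\Pi$ to $\mu$ costs a factor of at most $e^{2\gamma R^2}$. For the second bound, $t\mapsto\log\mu(B(t))$ is concave, and by Lemma 1 it increases by at most $C(n+\gamma)r^2$ over $[r,2r]$.

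Let $X$ have the law of $\mu$ conditioned on $B(2r)$. Write $H=H_d(T\cap B(R),8\rho)=\log N$. We may assume $N\ge2$, so $d<P$. Let $V$ be spanned by the top $d$ eigenvectors of the covariance of $X$. Since its trace is at most $4r^2$, the variance of $X$ in any unit direction of $V^\perp$ is at most $4r^2/d$.

A maximal separated set is a net. Hence there are $\theta_1,\dots,\theta_N\in T\cap B(R)$ whose projections on $V^\perp$ are more than $8\rho$ apart. Let $e_{ij}$ be the unit vector along the projection of $\theta_i-\theta_j$, and let $\|x\|=\max_{i\ne j}\langle x,e_{ij}\rangle$. By (F1) and the Gaussian maximal inequality,
$$\mathbb E\|X-\mathbb EX\|\le4\kappa r\sqrt{H/d}.$$

Set $\tau=(r/\rho)\min\{1,6\kappa\sqrt{H/d}\}$. If the minimum equals one, let $A=B(2r)$. Otherwise let $A=\{x\in B(2r):\|x-\mathbb EX\|\le3\tau\rho\}$. In both cases $\mathbb P(X\in A)\ge3/4$, and $A$ has $\|\cdot\|$-diameter at most $6\tau\rho$.

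The sets $A_i=(1-\tau)A+\tau B(\theta_i,r)$ lie in $B(2r+2\tau R)$. They are disjoint, because a common point of $A_i$ and $A_j$ would give
$$\tau\langle\theta_i-\theta_j,e_{ij}\rangle\le6\tau\rho+2\tau r\le8\tau\rho .$$
Log-concavity and (S.2) give $\mu(A_i)\ge\frac34e^{-\tau k}\mu(B(2r))$. Summing over $i$ gives $3N/4\le e^{2\tau k}$. Hence
$$H/2\le\log(3N/4)\le2\tau k\le12\kappa k\,(r/\rho)\sqrt{H/d},$$
which is (3.4). ∎

### S3. Proof of Lemma 2

For $0\le j,l\le L$, let $V_{jl}$ attain $H_{2^j}(S,2^lr)$, with $V_{Ll}=\mathbb R^P$. Let $W_j$ be the span of all $V_{il}$ with $i\le j$. Put $F_0=W_0$ and $F_j=W_j\cap W_{j-1}^\perp$. These spaces decompose $\mathbb R^P$ orthogonally, and $\dim F_j\le(L+1)2^j$.

Fix $j\ge1$. Since $F_j\perp V_{j-1,l}$, the projection of $S$ on $F_j$ has a $2^lr$-net $\mathcal N_l\subset F_j$ with $\log|\mathcal N_l|\le k^24^{-l}2^{1-j}$. Take $\mathcal N_L=\{0\}$. As in the usual chaining argument, let $K_j$ be the sum over $l<L$ of the convex hulls of
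$$\{x-x':x\in\mathcal N_l,\ x'\in\mathcal N_{l+1},\ |x-x'|\le3\cdot2^lr\}.$$
The projection of $\operatorname{conv}S$ lies within $r$ of $K_j$. The Gaussian maximal inequality gives $w(K_j)\le6Lkr\,2^{(1-j)/2}$.

On $F_j$, use the density proportional to $\exp\{-\operatorname{dist}(x,K_j)^2/(2\sigma_j^2)\}$, where $\sigma_j^2=r^2/\{(L+1)2^j\}$. By (F2) and Markov's inequality, every ball of radius $2r$ centered in $K_j$ has mass at least
$$\tfrac34e^{-w(K_j)/\sigma_j}\ge e^{-CL^{3/2}k}.$$
On $F_0$, use the uniform law on the ball of radius $2^{L+1}r$. It gives mass at least $2^{-(L+1)^2}$ to each $r$-ball centered in $F_0\cap B(2^Lr)$. The product of these $L+1$ laws has the required property, since $3r\sqrt{L+1}\le3Lr$. ∎

### S4. Proof of Theorem 2

For a probability measure $w$ on $T$, let $u_w$ be its mean and $\operatorname{Var}(w)=\int|\theta-u_w|^2dw$. We build a random walk with shrinking steps, show that an exponential tilt steers it to any point of $T$, and glue the tilts together.

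*Step 1: the steps.* For $R\ge r$, let
$$\mathcal D(R)=\Big\{\theta-u_w:\ \theta\in T,\ \int|\theta-\theta'|^2\,w(d\theta')\le R^2\Big\}.$$
Put $\omega_0=1$ and $\omega_l=4^{1-l}$ for $l\ge1$, and let $S_l=\omega_l\{(T-T)\cap B(2^lR)\}$. Splitting $w$ into dyadic shells around $\theta$ and using Markov's inequality shows that $\mathcal D(R)\subset\sum_{l=0}^L\operatorname{conv}S_l$.

By (3.1), each $S_l$ satisfies the hypothesis of Lemma 2 with $k=4R^2\Gamma(T-T,r)+1$. Convolving the resulting measures gives a log-concave $\nu_R$ with
$$\nu_R(B(v,\delta))\ge e^{-gR^2}\qquad(v\in\mathcal D(R)),\tag{S.3}$$
where $\delta=3L(L+1)r$ and $g=CL^4\{\Gamma(T-T,r)+r^{-2}\}$. Note that $0\in\mathcal D(R)$.

*Step 2: steering.* Put $\lambda=\gamma/(72L)$, so that $\lambda\ge16g$ by hypothesis. Let $r_1^2=15L^3\delta^2$ and $R_j=2^{L+1-j}r_1$. Fix $x_0\in T$, and let $x_j=x_{j-1}+z_j$ with independent $z_j\sim\nu_{R_j}$, for $1\le j\le L$. The law $\nu$ of $\mathbf x=(x_1,\dots,x_L)$ is log-concave.

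To keep the walk near $T$, we use an envelope of the type introduced by Lasry and Lions (1986):
$$\psi_j(x)=\min\{\operatorname{Var}(w)+2|u_w-x|^2:\ |u_w-x|\le j\delta\},$$
with value $+\infty$ if no $w$ is feasible. The function $\psi_j(x)+2|x|^2$ is convex. Indeed, it is a partial minimum, under a convex constraint, of the jointly convex function $\int|\theta|^2dw+|u_w-2x|^2$.

For $\theta\in T$, put $U_j=\psi_j(x_j)+3|x_j-\theta|^2\ge0$. Let $Q_\theta$ be the probability measure proportional to $e^{-\lambda\sum_jU_j}\nu$. We claim that
$$Q_\theta(|x_L-\theta|>t)\le2e^{-\lambda t^2/12}\qquad(t\ge r_1).\tag{S.4}$$

Condition on $x_1,\dots,x_{j-1}$, and suppose that $U_{j-1}\le R_j^2$. The minimizer $w$ in $\psi_{j-1}(x_{j-1})$ satisfies $|u_w-x_{j-1}|\le(j-1)\delta$ and
$$\int|\theta-\theta'|^2dw=\operatorname{Var}(w)+|u_w-\theta|^2\le U_{j-1}.$$
So $\theta-u_w\in\mathcal D(R_j)$. For $j=1$, the same conclusion holds with $w$ the point mass at $x_0$.

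Consider the event that $z_j\in B(\theta-u_w,\delta)$ and $z_i\in B(\delta)$ for all $i>j$. By (S.3), its $\nu$-probability is at least $e^{-4gR_j^2/3}$. On it, $|x_i-\theta|\le i\delta$ for $i\ge j$, and hence $\sum_{i\ge j}U_i\le5L^3\delta^2\le R_j^2/12$. This bounds the conditional normalizing constant from below. Therefore
$$Q_\theta\Big(\sum_{i\ge j}U_i>R_{j+1}^2\ \Big|\ x_1,\dots,x_{j-1}\Big)\le\exp\Big\{\Big(-\frac\lambda4+\frac{4g}3+\frac\lambda{12}\Big)R_j^2\Big\}\le e^{-\lambda R_j^2/12}.$$

By induction, the unconditional probability is at most $\sum_{i\le j}e^{-\lambda R_i^2/12}\le2e^{-\lambda R_j^2/12}$, where we used $\lambda r^2\ge16$. Since $|x_L-\theta|^2\le U_L$, this proves (S.4) for $R_{j+1}\le t\le R_j$. Larger $t$ need no argument, because $|x_L-\theta|\le\operatorname{diam}T+L\delta\le R_1$ almost surely. At $t=r_1$, the right side of (S.4) is at most $1/2$.

*Step 3: gluing.* Let $\theta_1,\dots,\theta_N$ be a maximal $32r_1$-separated subset of $T$, so $N\le e^{H_0(T,r)}$. Define
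$$M(d\mathbf x)=\exp\Big[-\lambda\sum_j\{\psi_j(x_j)+3|x_j|^2\}\Big]\nu(d\mathbf x).$$
Then $Q_{\theta_i}=e^{f_i}M$, where $f_i(\mathbf x)=6\lambda\sum_j\langle\theta_i,x_j\rangle+c_i$ for a constant $c_i$.

Put $\lambda'=36\lambda L=\gamma/2$. Choose $\beta_i$ so that $Q_i'=e^{\beta_i-\lambda'|x_L-\theta_i|^2}Q_{\theta_i}$ is a probability measure. By (S.4), $\beta_i\le\lambda'r_1^2+\log2\le4\lambda'r_1^2$. The new weight decreases in $|x_L-\theta_i|$, so $Q_i'$ also satisfies (S.4).

For weights $w$ on $\{\theta_i\}$, define
$$F(w,\mathbf x)=\sum_iw_i\{f_i(\mathbf x)+\beta_i\}-\lambda'|u_w-x_L|^2-\frac{\lambda'}4\operatorname{Var}(w),\qquad\bar Q=e^{\max_wF}M .$$
Our prior $\Pi$ is the normalized $x_L$-marginal of $\bar Q$. It has compact support and a density.

*Step 4: weak convexity.* Completing squares gives
$$F-\lambda\sum_j|x_j|^2-\lambda'|x_L|^2=(\text{linear in }w)-\lambda\sum_j|x_j-3u_w|^2-\frac{\lambda'}2|u_w-2x_L|^2 .$$
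This is jointly concave in $(w,\mathbf x)$, so its maximum over $w$ is concave in $\mathbf x$. By Step 2, $e^{\lambda\sum_j|x_j|^2}M$ is log-concave. Hence $e^{-\lambda'|x_L|^2}\bar Q$ is log-concave, and so is its marginal. Thus $\Pi$ is $\gamma$-weakly convex.

*Step 5: mass.* The function $\phi(y)=\min(4r_1^2,|y-x_L|^2)$ is $4r_1$-Lipschitz. Distinct net points are at least $32r_1$ apart, so
$$\sum_iw_i\phi(\theta_i)-\phi(u_w)\le4r_1\sum_{i,i'}w_iw_{i'}|\theta_i-\theta_{i'}|\le\frac18\sum_{i,i'}w_iw_{i'}|\theta_i-\theta_{i'}|^2=\frac14\operatorname{Var}(w).$$
Using $\beta_i\le4\lambda'r_1^2$, we obtain
$$F\le\sum_iw_i\{f_i+\beta_i-\lambda'\phi(\theta_i)\}\le\max_i\big\{f_i+(\beta_i-\lambda'|x_L-\theta_i|^2)_+\big\}.$$
Point masses $w$ give a lower bound on $\max_wF$. Together, for every $i$,
$$Q_i'\ \le\ \bar Q\ \le\ \sum_{i'}(Q_{\theta_{i'}}+Q'_{i'}).$$

The disjoint events $\{x_L\in B(\theta_i,r_1)\}$ each have $\bar Q$-mass at least $1/2$. So the total mass of $\bar Q$ lies between $N/2$ and $2N$. This gives $\Pi(B(\theta_i,r_1))\ge1/(4N)$, and (S.4) gives $\Pi(\operatorname{dist}(\cdot,T)>t)\le8e^{-\lambda t^2/12}$. Both claims follow with $\bar r=33r_1$. ∎

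### S5. Proof of Theorem 3

We first record the testing argument of Ghosal, Ghosh and van der Vaart (2000) in the form needed.

**Lemma 3.** *Under Assumption 1, there is a constant $C_0>8b$ with the following property. Let $n^{-1/2}\le\bar r\le t\le1/C_0$ and $H_0(T,t)\le nt^2$. Suppose that, for every $\theta\in T$ and $u\ge t$,*
$$\Pi(B(\theta,u))\le4e^{nt(u\wedge2)}\,\Pi(B(\theta,\bar r)),\qquad\Pi(\operatorname{dist}(\cdot,T)>t)\le e^{-8bn\bar r^2-12}\,\Pi(B(\theta,\bar r)).$$
*Then the restriction of $\Pi$ to $\Omega$ gives contraction at radius $C_0t$ on $T$.*

*Proof.* Partition $\{\Omega\cap(T+B(t))\}\setminus B(\theta,C_0t)$ into at most $e^{nt^2}$ cells of diameter at most $4t$. In each cell choose a point $\theta'$, and put $v=|\theta'-\theta|\wedge1\ge C_0t$. By Assumption 1 and (F3), the cell can be tested against $\theta$ with errors at most $e^{-nv^2/(8b)}$. Its prior mass is at most $4e^{2ntv}\Pi(B(\theta,\bar r))$.

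Bound the posterior denominator by (S.1) with $A=B(\theta,\bar r)$. The expected posterior mass outside $B(\theta,C_0t)$ is then at most
$$\frac18+e^{-4}+\sum_{\text{cells}}e^{-nv^2/(8b)}\big(1+4e^{2ntv+8bnt^2+8}\big).$$
This is below $1/2$ for large $C_0$. ∎

*Part 1.* Take $r>\varepsilon_\gamma(T-T)$, so that $H_0(T,r)\le nr^2$ and $\Gamma(T-T,r)\le\gamma$. By (3.3) and $r^{-2}\le n\le2\gamma$, Theorem 2 applies at radius $CL^5r$. It gives a prior with $\bar r\lesssim r$. Put $t=CL\bar r$. If $t>1/C_0$, the claim is trivial. Otherwise the two conclusions of Theorem 2 imply the two conditions of Lemma 3, and $r_\gamma(T)\le C_0t\lesssim r$.

*Part 2.* Take $\theta^*=0$. Homogeneity gives
$$H_d((T-T)\cap B(R),a\rho)\le aH_d(T\cap B(aR),\rho),$$
so $\Gamma(T-T,ar)\le a^{5/2}\Gamma(T,r)$. Also $H_0(T-T,2r)\le2H_0(T,r)$. Thus $\varepsilon_\gamma(T-T)\le C\varepsilon_\gamma(T)$, and Part 1 gives the upper bound.

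Conversely, suppose a $\gamma$-weakly convex prior gives contraction at radius $r\ge n^{-1/2}$. Theorem 1 and (3.3) give $\Gamma(T,C\kappa r)\le\gamma$. It remains to bound the entropy.

Points more than $2r$ apart have disjoint $r$-balls. So Lemma 1 shows that $T\cap B(8a^2r)$ is covered by $e^{Cnr^2}$ balls of radius $2r$. For $D\ge8ar$, star-shapedness lets us dilate this to a cover of $T\cap B(aD)$ by balls of radius $D/(4a)$. By homogeneity, any subset of $T$ of diameter $D$ then splits into $e^{Canr^2}$ parts of diameter at most $D/2$. At most $L$ such splittings give
$$H_0(T,8ar)\le CLnr^2.\tag{S.5}$$
Hence $\varepsilon_\gamma(T)\lesssim r$. ∎

### S6. Proof of Theorem 4

Take $\theta^*=0$. For the lower bound, the star-shaped case of Theorem 1 gives $\Gamma_0(T,8r)\le C\kappa n$. Combine this with $\Gamma_0(T,\lambda r)\le\Gamma_0(T,r)/\lambda^2$ for $\lambda\ge1$, and with (S.5), which holds for any prior.

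For the upper bound, the point mass at $0$ gives $r_0(T)\le1$. Now let $r\ge n^{-1/2}$ satisfy the two conditions. We have $(T-T)\cap B(R)=2\{T\cap B(R/2)\}$, so for $R\ge r$ Lemma 2 applies at radius $2r$ with $k=nrR$. It gives a log-concave $\nu_R$ with
$$\nu_R(B(v,\delta))\ge e^{-gR}\qquad(v\in(T-T)\cap B(R)),$$
where now $\delta=6Lr$ and $g=CL^3nr$.

Put $\lambda=32g$, $r_1=16L^2\delta$ and $R_j=2^{L+1-j}r_1$. Run the walk from $x_0=0$ with independent steps $z_j\sim\nu_{2R_j}$. Restrict it to the convex set where $x_j\in T+B(j\delta)$ for all $j$, and weight it by $\exp(-\lambda\sum_jj|z_j|)$. The resulting law $\Pi$ of $x_L$ is log-concave.

For $\theta\in T$, let $Q_\theta$ be obtained by a further weight $e^{-\lambda(L+1)|x_L-\theta|}$. Condition on the first $j-1$ steps, and suppose that $|x_{j-1}-\theta|\le R_j$. The remaining weight is $e^{-\lambda U}$, where the triangle inequality gives
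$$U=\sum_{i\ge j}i|z_i|+(L+1)|x_L-\theta|\ \ge\ j|x_{j-1}-\theta|+|x_j-\theta| .$$

Choose $\theta'\in T$ within $(j-1)\delta$ of $x_{j-1}$, so that $|\theta-\theta'|\le2R_j$. Before weighting, the event that $z_j\in B(\theta-\theta',\delta)$ and $z_i\in B(\delta)$ for $i>j$ has probability at least $e^{-4gR_j}$. On it, all constraints hold and $U\le j|x_{j-1}-\theta|+4L^2\delta$. So the conditional $Q_\theta$-probability that $|x_j-\theta|>R_{j+1}$ is at most
$$\exp(-\lambda R_j/2+4gR_j+4\lambda L^2\delta)\le e^{-\lambda R_j/4}.$$

Summing over $j$ gives $Q_\theta(|x_L-\theta|\le r_1)\ge1/2$. It follows that
$$\Pi(B(\theta,u))\le2e^{\lambda(L+1)u}\,\Pi(B(\theta,r_1))\qquad(u>0).$$
Let $t=\max\{r_1,2\lambda(L+1)/n\}\lesssim r$. If $t>1/C_0$, the bound $r_0(T)\le1$ suffices. Otherwise $\Pi$ is supported in $T+B(t)\subset B(\theta,3)$, and Lemma 3 applies with $\bar r=r_1$. ∎
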